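# Finite Approximations of Optimal Size for Bayes-Adaptive Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes-Adaptive POMDP turns learning under partial observability into a planning problem with infinitely many states. Ross, Pineau, Chaib-draa and Kreitmann (2011) showed that one finite POMDP preserves its values to within $\epsilon$ at every initial belief, using a number of states polynomial in $1/\epsilon$. This paper determines the smallest number of states for which such a guarantee holds. With $d$ unknown parameters, discount factor $\gamma$ and values bounded by $V_{\max}$, that number is

$$\Theta\left(\left(\frac{\ln(V_{\max}/\epsilon)}{\sqrt{1-\gamma}}\right)^{d}\right),$$

with constants independent of both $\epsilon$ and $\gamma$. The upper bound comes from an explicit construction. The lower bound applies to every finite POMDP and every projection of the hyperstates, randomized or not. We also give a polylogarithmic construction that keeps the original rewards, and show that deterministic projections cannot reach polylogarithmic size.

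**Keywords:** Bayesian reinforcement learning, partially observable Markov decision processes, finite approximation, lower bounds

## 1. Introduction

An agent in an unfamiliar environment is often uncertain about two things: its current state, and the laws that govern its actions and sensors. Good decisions must weigh immediate reward against information of both kinds. Model-based Bayesian reinforcement learning does so by treating the unknown model as part of the state (Duff, 2002). In partially observable domains this leads to the Bayes-Adaptive POMDP, or BAPOMDP (Ross et al., 2008, 2011), whose states contain unbounded vectors of Dirichlet counts.

Offline solvers usually need a finite state space. The main theoretical result of Ross et al. (2011, Theorems 4–6) supplies one: the counts can be capped while approximately preserving the value of every plan at every belief. The cap is proportional to $1/\epsilon$, and their analysis does not say whether a much smaller model would do.

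Our main contribution is to settle this question up to a constant factor. Let $S$, $A$ and $Z$ be the sets of states, actions and observations, let $R$ be the reward function, and write

$$H=\frac1{1-\gamma},\qquad V_{\max}=H\|R\|_\infty,\qquad L=\ln\frac{V_{\max}}{\epsilon},\qquad d=|S||A|(|S|+|Z|-2).$$

For fixed $S,A,Z$ and fixed action-dependent rewards, with $\gamma\ge1/2$ and $\epsilon/V_{\max}$ small, the results compare as follows.

| Approximation | Number of states |
|---|---|
| Capped counts (Ross et al., 2011) | $\Theta\big((H^3V_{\max}/\epsilon)^{d+2\lvert S\rvert\lvert A\rvert}\big)$ |
| Grid of models (Theorem 1) | $O\big((\sqrt H L)^d\big)$ |
| Decreasing counts, original rewards (Theorem 2) | $O\big((HL)^{d+1}\big)$ |
| Any finite approximation (Theorems 3 and 4) | $\Omega\big((\sqrt H L)^d\big)$ |
| Any deterministic projection, $\gamma$ fixed (Theorem 5) | $\Omega(\epsilon^{-d})$ |

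The improvement starts from the fact that a hyperstate is hidden, so it can be projected to a *belief* over the finite state space. This costs nothing in the guarantee on the resulting policy.

Section 2 recalls the model and the earlier result. Section 3 gives the two constructions, and Section 4 gives the lower bounds. Section 5 discusses related work and the origins of our tools. Proofs are collected in Appendix A.

## 2. Background and Notation

We first recall the BAPOMDP, and then state what it means to approximate it.

### 2.1 Bayes-Adaptive POMDPs

The sets $S,A,Z$ are finite, each with at least two elements. The reward function $R:S\times A\to\mathbb R$ is known and nonzero, and $\gamma\in(0,1)$. A **model** $\theta=(T,O)$ consists of transition rows $T^{sa\cdot}$, which are distributions on $S$, and observation rows $O^{sa\cdot}$, which are distributions on $Z$. Action $a$ in state $s$ leads to state $s'$ and observation $z$ with probability $T^{sas'}O^{s'az}$. The set of models is a polytope of dimension $d$, which we regard as a subset of $\mathbb R^d$.

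A **plan** $\pi$ of horizon $t\le\infty$ chooses each of $t$ actions as a function of the preceding observations. Rewards are not observed. We write $v_\pi(s,\theta)$ for the expected discounted return of $\pi$ from state $s$ in model $\theta$.

A **hyperstate** is a triple $\sigma=(s,\phi,\psi)$, where $\phi^a_{ss'}$ and $\psi^a_{sz}$ are nonnegative integer counts with positive row sums. In the BAPOMDP, action $a$ earns $R(s,a)$ and produces $(s',z)$ with probability

$$\frac{\phi^a_{ss'}}{\sum_{s''}\phi^a_{ss''}}\cdot\frac{\psi^a_{s'z}}{\sum_{z'}\psi^a_{s'z'}}.$$

The two counts in the numerators then increase by one. We write $\mathrm{Dir}(\phi,\psi)$ for the law of a model whose rows are independent and Dirichlet distributed with these counts. A zero count forces the corresponding probability to be zero.

Let $\alpha_\pi(\sigma)$ be the return of $\pi$ from $\sigma$. For a belief $b$ over hyperstates, put $V_\pi(b)=\sum_\sigma b(\sigma)\alpha_\pi(\sigma)$, and let $V_t^*(b)$ be its supremum over plans of horizon $t$.

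### 2.2 Finite Approximations

**Definition 1** *A finite approximation of size $M$ is a POMDP with $M$ states and the same $A$, $Z$ and $\gamma$, together with a projection $\Pi$ that sends each hyperstate to a distribution over those states. It is deterministic if every $\Pi(\sigma)$ is a point mass. It is $\epsilon$-accurate if, for every hyperstate $\sigma$ and every plan $\pi$ of any horizon,*

$$\Big|\alpha_\pi(\sigma)-\sum_x\Pi(\sigma)(x)\,\tilde\alpha_\pi(x)\Big|\le\epsilon,$$

*where $\tilde\alpha_\pi(x)$ is the return of $\pi$ from state $x$ of the finite POMDP.*

As in Ross et al. (2011), the finite POMDP may generate its next state and observation jointly. Beliefs are projected linearly: $\Pi b=\sum_\sigma b(\sigma)\Pi(\sigma)$. In an $\epsilon$-accurate approximation, the values of any plan at $b$ and at $\Pi b$ differ by at most $\epsilon$. Hence every plan $\tilde\pi$ of horizon $t$ that is optimal at $\Pi b$ satisfies

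$$V_{\tilde\pi}(b)\ge V_t^*(b)-2\epsilon.\tag{1}$$

Theorems 5 and 6 of Ross et al. (2011), with their parameter set to $(1-\gamma)\epsilon$, give a deterministic $\epsilon$-accurate approximation and the guarantee (1). Their states contain $d+2|S||A|$ counts, with row sums capped at order $H^3V_{\max}/\epsilon$. This gives the first line of the table.

## 3. Approximating the BAPOMDP with Polylogarithmically Many States

We present two constructions. The first has optimal size. The second is larger, but keeps the original rewards and simulates the first steps of the process exactly.

### 3.1 Interpolating over a Grid of Models

The intuition is that discounting keeps $v_\pi(s,\theta)$ bounded even when the probabilities in $\theta$ are moved into the complex plane, by about $1/\sqrt H$ in suitable coordinates. The bound is the same for all plans. A single interpolation rule therefore recovers the values of all plans, with exponentially small error, from their values on a fixed grid.

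Fix full binary trees with leaf sets $S$ and $Z$, of depths $\lceil\log_2|S|\rceil$ and $\lceil\log_2|Z|\rceil$. Let $D$ be the sum of these depths. Describe each row of a model by the probabilities of branching left at the internal nodes of its tree. This gives a polynomial map $p\mapsto\theta(p)$ from $[0,1]^d$ onto the set of models. Conversely, let $p(\theta)$ be the branching probabilities of $\theta$, set to $1/2$ at nodes of probability zero.

For an integer $n\ge1$ and $0\le j<2n$, define

$$x_j=\frac{(2j+1)\pi}{4n},\qquad u_j=\cos^2\frac{x_j}2,\qquad K(x)=\frac{\sin(2nx)\sin(nx)}{8n^2\sin^2(x/2)},$$

with $K$ extended by continuity. Define $w_j$ on $[0,1]$ by

$$w_j\big(\cos^2(x/2)\big)=K(x-x_j)+K(x+x_j),\qquad x\in[0,\pi].$$

For $J=(j_1,\dots,j_d)\in\{0,\dots,2n-1\}^d$, put

$$\theta_J=\theta(u_{j_1},\dots,u_{j_d}),\qquad W_J(\theta)=\prod_{i=1}^dw_{j_i}(p_i(\theta)).$$

Lemma 3 in the appendix gives $\sum_J|W_J(\theta)|\le\Lambda$, where $\Lambda=2^{d/2}$. The weights can be negative, so they do not yet form a belief. We therefore use two copies of each grid model, with opposite rewards.

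**Definition 2** *The grid approximation has states $(s,J,\varsigma)$ with $\varsigma\in\{-1,1\}$. The pair $(J,\varsigma)$ never changes, the state $s$ and the observations follow $\theta_J$, and the reward is $\varsigma\Lambda R(s,a)$. For $\sigma=(s,\phi,\psi)$, let $\bar W_J$ be the mean of $W_J$ under $\mathrm{Dir}(\phi,\psi)$, and let $\omega=\sum_J|\bar W_J|$. The projection preserves $s$ and is given by*

$$\Pi(\sigma)(s,J,\varsigma)=\frac{|\bar W_J|+\varsigma\bar W_J}{2\Lambda}+\frac{1-\omega/\Lambda}{2(2n)^d}.$$

These numbers are nonnegative and sum to one, so this is an ordinary POMDP with an ordinary initial belief. The projection is also explicit. For positive counts, the coordinates $p_i(\theta)$ are independent Beta variables, and each $w_j$ is a polynomial of degree less than $3n$.

**Theorem 1** *Let $0<\epsilon\le V_{\max}$ and*

$$n=\left\lceil\sqrt{DH}\,\ln\frac{4dV_{\max}}{\epsilon}\right\rceil.$$

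*The grid approximation has $2|S|(2n)^d$ states and is $\epsilon$-accurate. In particular, it satisfies (1) at every belief and every horizon.*

**Proof** See Appendix A. ∎

When only one initial belief matters, the signs and the rescaling of rewards can be removed.

**Corollary 1** *With $n$ as in Theorem 1, for each belief $b$ there is a probability distribution $\nu$ on at most $|S|(2n)^d+1$ pairs $(s,\theta)$ such that $|V_\pi(b)-\mathbb E_\nu v_\pi(s,\theta)|\le2\epsilon$ for every plan $\pi$.*

**Proof** See Appendix A. ∎

### 3.2 Letting the Counts Decrease

The second construction uses bounded count vectors as states, as Ross et al. (2011) do. Its counts, however, record outcomes that are still to come. They decrease as the agent acts.

**Definition 3** *A state of the urn approximation consists of $s\in S$ and one urn for each transition row and each observation row. Every urn holds the same number $k\le N$ of balls, labelled by outcomes of its row. Action $a$ earns $R(s,a)$.*

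*If $k\ge1$, one uniformly chosen ball is removed from every urn, independently. The ball from transition urn $(s,a)$ gives $s'$, and the ball from observation urn $(s',a)$ gives $z$. If $k=0$, the state stays fixed and $z$ is uniform.*

*The distribution $\Pi(s,\phi,\psi)$ is obtained by keeping $s$, drawing $\theta\sim\mathrm{Dir}(\phi,\psi)$, and filling each urn with $N$ independent samples from its row of $\theta$.*

**Theorem 2** *Let $0<\epsilon\le V_{\max}$ and $N=\lceil H\ln(2V_{\max}/\epsilon)\rceil$. The urn approximation has at most $|S|(N+1)^{d+1}$ states and is $\epsilon$-accurate.*

**Proof** See Appendix A. ∎

For example, take $|S|=|A|=|Z|=2$, $\|R\|_\infty=1$, $\gamma=0.99$ and $\epsilon=0.01$. The cap of Ross et al. (2011) exceeds $10^{11}$, whereas $N=991$.

## 4. Lower Bounds on the Number of States

We now show that Theorem 1 has the best possible dependence on $\epsilon$ and $\gamma$. Call $R$ **action-dependent** if $R(s,a)\ne R(s,a')$ for some $s,a,a'$. Call it **balanced** if $\sum_sR(s,a)$ is the same for all $a$. A reward for correctly guessing the hidden state has both properties.

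### 4.1 Arbitrary Projections

A projection onto $M$ states creates a linear relation among any $M+1$ hyperstates. We exhibit hyperstates for which every such relation is visibly violated by some plan. The plan first converts its observations into independent tosses of $d$ coins, whose biases locally determine the model. It then chooses between two actions according to the numbers of heads.

**Theorem 3** *Let $R$ be action-dependent. There are constants $c\in(0,1)$ and $C>0$, depending only on $S,A,Z,R$, with the following property. Consider any $\gamma\in[1/2,1)$ and any finite approximation of size $M$, and put*

$$\eta=cV_{\max}\exp\big(-CM^{1/d}/\sqrt H\big).$$

*(a) If the approximation is $\epsilon$-accurate, then $\epsilon\ge\eta$.*

*(b) If $R$ is also balanced, there are beliefs $b_+,b_-$ with $\Pi b_+=\Pi b_-$ such that every infinite-horizon plan falls short of the optimal value by at least $\eta$ at one of them.*

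**Proof** See Appendix A. ∎

Part (b) shows that the obstruction affects decisions as well as value estimates, however the plan is computed from the projected belief. Together, Theorems 1 and 3 give our main result.

**Theorem 4** *Let $R$ be action-dependent. There are positive constants $c_0,c_1,c_2$, depending only on $S,A,Z,R$, such that for all $\gamma\in[1/2,1)$ and $0<\epsilon\le c_0V_{\max}$, the least size $M^*$ of an $\epsilon$-accurate finite approximation satisfies*

$$c_1\left(\frac{\ln(V_{\max}/\epsilon)}{\sqrt{1-\gamma}}\right)^d\le M^*\le c_2\left(\frac{\ln(V_{\max}/\epsilon)}{\sqrt{1-\gamma}}\right)^d.$$

*If $R$ is also balanced, the same bounds hold for the least size of an approximation that is only required to satisfy (1), at all beliefs, for $t=\infty$.*

**Proof** See Appendix A. ∎

### 4.2 Deterministic Projections

No better choice of cap or rounding rule could have produced a polylogarithmic bound.

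**Theorem 5** *Let $R$ be action-dependent and fix $\gamma\in(0,1)$. There is $c_3>0$ such that, for every $\epsilon>0$, every deterministic $\epsilon$-accurate approximation has at least $c_3\epsilon^{-d}$ states.*

**Proof** See Appendix A. ∎

## 5. Related Work

The closest result is that of Ross et al. (2008, 2011), described in Section 2.2. We know of no later improvement that holds uniformly over BAPOMDP hyperstates, and of no earlier lower bound for this problem. For a single initial hyperstate, keeping only the hyperstates reachable in $O(HL)$ steps already gives polylogarithmic size. That elementary construction needs a different POMDP for each prior, and has a larger exponent in both $H$ and $L$ than Corollary 1.

Wang et al. (2012) introduced a finite POMDP whose hidden state includes the index of one of $k$ models sampled from the prior. Definition 2 borrows this architecture. Their loss bound decays as $k^{-1/2}$, grows with the size of the computed policy, and concerns the prior that was sampled. In fully observable problems, Kolter and Ng (2009) stop updating counts beyond a threshold, and Arumugam and Singh (2022) cover the space of posteriors. Saldi et al. (2017) quantize beliefs in general POMDPs. Linear compression that preserves policy values was studied for finite POMDPs by Poupart and Boutilier (2002).

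Our upper bounds adapt classical tools. The function $K$ is a de la Vallée Poussin kernel, and exponential approximation of functions analytic in an ellipse goes back to Bernstein (see Trefethen, 2013). A similar square-root saving in degree appears in Newman and Rivlin (1976). Duplicating states to remove negative weights is familiar from automata theory (Turakainen, 1969). Corollary 1 uses the convexity argument behind positive cubature (Tchakaloff, 1957). Theorem 2 uses the representation of finite exchangeable sequences as mixtures of urns (Diaconis and Freedman, 1980).

For Gaussian mixtures, Ma et al. (2024) obtain tight approximation rates by pairing moment matching with a rank lower bound, a strategy parallel to ours. Our lower bound relies on the central polynomials of Formanek (1972) and Razmyslov (1973), and on the standard fact that they separate irreducible representations. Navascués and Vértesi (2018) used these polynomials to decouple blocks of matrix product states, which is close to their role in Lemma 5. Estimates for binomial mixtures related to Lemma 6, with polynomial prefactors, appear in Vinayak et al. (2019). We avoid such prefactors by using the alternating-sign principle for totally positive matrices (see de Boor et al., 1982).

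## 6. Conclusion

This paper studied how many states a finite POMDP needs in order to stand in for a BAPOMDP at all initial beliefs. We established that:

1. the optimal number is $\Theta((\sqrt HL)^d)$, jointly in the accuracy and the discount factor;
2. counts of size $O(HL)$ suffice with the original rewards;
3. polylogarithmic size requires projecting hyperstates to beliefs.

Some limitations remain. The constants in the lower bound are not explicit, and we have not determined their dependence on $|S|$, $|A|$ and $|Z|$. If one POMDP must serve all beliefs and also keep the original rewards, our bounds leave a gap between $(\sqrt HL)^d$ and $(HL)^{d+1}$. Finally, the results concern the size of the model. Solving it remains expensive, and the exponent $d$ restricts offline use to domains with few unknown parameters.

## Appendix A. Theorems and Proofs

We first prove three lemmas and the results of Section 3. The remaining lemmas lead to the results of Section 4.

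**Lemma 1** *For every plan, $\alpha_\pi(s,\phi,\psi)=\mathbb E_{\theta\sim\mathrm{Dir}(\phi,\psi)}v_\pi(s,\theta)$. Moreover, for every $s$, $\theta$ and $\delta>0$ there is a hyperstate $\sigma$ with $\sup_\pi|\alpha_\pi(\sigma)-v_\pi(s,\theta)|\le\delta$.*

**Proof** The first statement is the usual interpretation of the BAPOMDP. A Dirichlet vector $y$ with counts $\phi$ satisfies

$$\mathbb E_\phi[y_if(y)]=\frac{\phi_i}{\sum_j\phi_j}\,\mathbb E_{\phi+e_i}f(y),$$

where $e_i$ is the $i$th unit vector. Apply this to the two rows used in the first step and induct on the horizon. The infinite horizon follows by taking limits.

For the second statement, $\mathrm{Dir}(\lceil kT\rceil,\lceil kO\rceil)$ concentrates at $\theta=(T,O)$ as $k\to\infty$. The functions $v_\pi(s,\cdot)$ are uniformly bounded. They are also equicontinuous, because for each $t$ they all lie within $\gamma^tV_{\max}$ of a finite family of polynomials. Their expectations therefore converge uniformly in $\pi$. ∎

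Put $\tau=1/\sqrt{DH}$ and $\mathcal E=\{u\in\mathbb C:|u|+|1-u|\le\cosh\tau\}$.

**Lemma 2** *For every finite-horizon plan, the polynomial $p\mapsto v_\pi(s,\theta(p))$ has modulus at most $2V_{\max}$ on $\mathcal E^d$.*

**Proof** Let $p\in\mathcal E^d$. By induction on the depth, the leaf weights of a tree of depth $k$ have total modulus at most $(\cosh\tau)^k$. Hence, for every $s,a$,

$$\sum_{s',z}|T^{sas'}O^{s'az}|\le(\cosh\tau)^D\le e^{D\tau^2/2}=e^{(1-\gamma)/2}\le\gamma^{-1/2}.$$

Expand the return as a sum over state-observation paths. The weights of the paths of length $t$ have total modulus at most $\gamma^{-t/2}$. So the return has modulus at most $\|R\|_\infty\sum_{t\ge0}\gamma^{t/2}=(1+\sqrt\gamma)V_{\max}$. ∎

**Lemma 3** *For each $p\in[0,1]$ we have $\sum_j|w_j(p)|\le\sqrt2$. If $n\tau\ge2$, there is also a complex measure $\nu_p$ on $\mathcal E$, of total variation at most $e^{-n\tau}$, such that every polynomial $f$ satisfies*

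$$\sum_{j=0}^{2n-1}w_j(p)f(u_j)=f(p)+\int f\,d\nu_p.$$

**Proof** Write $p=\cos^2(x/2)$ and $F(\zeta)=f(\cos^2(\zeta/2))$. Extend the definition of $x_j$ to $0\le j<4n$. Since $x_{4n-1-j}=2\pi-x_j$, the left side equals $\sum_{j<4n}K(x-x_j)F(x_j)$.

Let $k_q(y)=\sin(qy/2)/(q\sin(y/2))$, so that $K=k_{4n}k_{2n}$. The Fejér polynomial $k_q^2$ has degree $q-1$ and mean $1/q$. For $q\le4n$, its sum over $4n$ equally spaced points is therefore $4n/q$. Cauchy–Schwarz gives $\sum_{j<4n}|K(x-x_j)|\le\sqrt2$, which proves the first claim.

If $x$ is one of the $x_j$, the interpolation is exact and we take $\nu_p=0$. Otherwise consider the $2\pi$-periodic function

$$\Phi(\zeta)=\frac{\cos(2nx)\,\sin(n(\zeta-x))}{4n\,\sin^2((\zeta-x)/2)\,\cos(2n\zeta)}.$$

Modulo $2\pi$, its only singularities are at $x$ and the $x_j$, and they are at most simple poles. The residue at $x$ is $1$. The residue at $x_j$ is $-K(x-x_j)$, because $\sin(2nx_j)=(-1)^j$ and $\sin(2n(x-x_j))=-(-1)^j\cos(2nx)$.

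Integrate $F\Phi/(2\pi i)$ around a rectangle of width $2\pi$ that avoids the poles and has horizontal sides $\operatorname{Im}\zeta=\pm\tau$. The vertical sides cancel. Thus $F(x)-\sum_jK(x-x_j)F(x_j)$ equals the integral over the horizontal sides. These sides are mapped into $\mathcal E$ by $\zeta\mapsto\cos^2(\zeta/2)$, since

$$|\cos(\zeta/2)|^2+|\sin(\zeta/2)|^2=\cosh(\operatorname{Im}\zeta).$$

Let $\nu_p$ be the image of the measure $-\Phi(\zeta)\,d\zeta/(2\pi i)$ on these sides. For $\zeta=x+y\pm i\tau$ with $y$ real,

$$|\sin(n(\zeta-x))|\le\cosh n\tau,\qquad|\cos2n\zeta|\ge\sinh2n\tau,\qquad\Big|\sin\frac{\zeta-x}2\Big|^2=\frac{\cosh\tau-\cos y}2.$$

The total variation of $\nu_p$ is therefore at most

$$\frac2{2\pi}\cdot\frac{\cosh n\tau}{4n\sinh2n\tau}\int_0^{2\pi}\frac{2\,dy}{\cosh\tau-\cos y}=\frac1{2n\sinh\tau\,\sinh n\tau}\le\frac1{4\sinh n\tau}\le e^{-n\tau}.\qquad∎$$

**Proof of Theorem 1** We have $n\tau\ge\ln(4d)\ge2$ and $\beta:=e^{-n\tau}\le\epsilon/(4dV_{\max})$. For any polynomial $f$ in $d$ variables and any $p\in[0,1]^d$, Lemma 3 gives

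$$\sum_J\Big(\prod_iw_{j_i}(p_i)\Big)f(u_{j_1},\dots,u_{j_d})=\int f\;d\bigotimes_{i=1}^d(\delta_{p_i}+\nu_{p_i}),$$

as one checks on monomials. The product measure differs from the point mass $\delta_p$ by a measure on $\mathcal E^d$ of total variation at most $(1+\beta)^d-1\le2d\beta$. By Lemma 2, every finite-horizon plan and every model satisfy

$$\Big|v_\pi(s,\theta)-\sum_JW_J(\theta)v_\pi(s,\theta_J)\Big|\le4d\beta V_{\max}\le\epsilon.\tag2$$

Taking limits extends (2) to the infinite horizon.

In the grid approximation, $\tilde\alpha_\pi(s,J,\varsigma)=\varsigma\Lambda v_\pi(s,\theta_J)$. Its mean under $\Pi(\sigma)$ is $\sum_J\bar W_Jv_\pi(s,\theta_J)$. Averaging (2) over $\mathrm{Dir}(\phi,\psi)$ and applying Lemma 1 completes the proof. ∎

**Proof of Corollary 1** Draw $(s,\phi,\psi)\sim b$ and then $\theta\sim\mathrm{Dir}(\phi,\psi)$. Consider the bounded random vector with the $|S|(2n)^d$ coordinates $\mathbf 1_{\{s=s'\}}W_J(\theta)$, indexed by $(s',J)$. Its mean lies in the convex hull of its range. By Carathéodory's theorem, some distribution $\nu$ on at most $|S|(2n)^d+1$ pairs gives the same mean. Average (2) under each of the two distributions and subtract. ∎

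**Proof of Theorem 2** For each of the $N+1$ values of $k$, the urn contents are determined by $d$ integers in $\{0,\dots,N\}$. This bounds the size.

Condition on the model $\theta$ used to fill the urns. A uniformly random reordering of an i.i.d. sample is again i.i.d. So the successive balls from each urn are i.i.d. from its row, independently across urns. The state and action before the $t$th removal depend only on earlier removals. The first $N$ transitions and observations therefore have exactly their law under $\theta$. By Lemma 1, the first $N+1$ expected rewards agree with those of the BAPOMDP. The later rewards contribute an error of at most $2\gamma^{N+1}V_{\max}\le2e^{-N/H}V_{\max}\le\epsilon$. ∎

We turn to the lower bounds, which use two published results.

- **Central polynomials** (Formanek, 1972; Razmyslov, 1973). For each $k$ there is a polynomial $P$ in noncommuting variables, with integer coefficients and no constant term, whose values on real $k\times k$ matrices are all scalar matrices and are not all zero.
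- **Descartes' rule for exponential sums** (Pólya and Szegő, 1976, Part V). If $\lambda_0<\dots<\lambda_{m-1}$ and the real numbers $a_j$ are not all zero, then $\sum_ja_je^{\lambda_jy}$ has at most as many real zeros as the sequence $(a_j)$ has sign changes.

From now on $R$ is action-dependent. Fix $s_*,a_+,a_-$ with $R(s_*,a_+)-R(s_*,a_-)=2g>0$, and put $\rho=g/(4\|R\|_\infty)\le1/4$. Fix $z_1\in Z$ and an ordering of $S$. Let $U$ be the set of models such that:

- all transition and observation probabilities are positive;
- $T^{sas_*}>1-\rho$ for all $s,a$;
- each matrix $T^a=(T^{sas'})_{s,s'}$ is invertible;
- $O^{sa_+z_1}$ is strictly increasing in $s$.

This set is open in $\mathbb R^d$ and does not depend on $\gamma$. It is nonempty because invertible matrices are dense among stochastic matrices.

**Lemma 4** *If a family of smooth functions separates the points of a nonempty open subset of $\mathbb R^d$, then some $d$ of them have an invertible Jacobian at some point of that set.*

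**Proof** Choose a point where the span of the gradients has the largest possible dimension $k$, and choose $k$ functions whose gradients form a basis there. Nearby, these gradients stay independent, and by maximality they span all the others. If $k<d$, the implicit function theorem gives a nonconstant smooth curve in this neighborhood on which the $k$ functions are constant. Every function in the family is then constant on the curve, which contradicts separation. ∎

The next lemma provides statistics whose means do not depend on the hidden starting state.

**Lemma 5** *There are an integer $\ell\ge1$, a number $r\in(0,1)$, functions $G_1,\dots,G_d:(A\times Z)^\ell\to[-1,1]$, a polynomial map $\chi=(\chi_1,\dots,\chi_d)$ and an open set $U_0\subseteq U$, all independent of $\gamma$, such that:*

*(a) under $\ell$ independent uniformly random actions in model $\theta$, the mean of $G_i$ is $\chi_i(\theta)$ from every starting state;*

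*(b) $\chi$ is injective on $U_0$, and $\chi(U_0)\supseteq[0,r]^d$.*

**Proof** Let $\Omega^{az}$ be the diagonal matrix with entries $O^{saz}$, and put $X_{az}(\theta)=T^a\Omega^{az}/|A|$. For a real polynomial $F$ in noncommuting letters $(a,z)$, write $F(\theta)$ for its value at these matrices.

*Step 1: for $\theta\in U$, every real $|S|\times|S|$ matrix has the form $F(\theta)$.* These values form an algebra containing the identity and $T^a=|A|\sum_zX_{az}$. By Cayley–Hamilton it contains $(T^a)^{-1}$, and hence each $\Omega^{az}$. Polynomials in $\Omega^{a_+z_1}$ give all the diagonal matrix units $e_{ss}$. Finally, $e_{ss}T^ae_{s's'}$ is a positive multiple of $e_{ss'}$.

*Step 2: for distinct $\theta,\theta'\in U$, every matrix has the form $F(\theta)$ with $F(\theta')=0$.* By Step 1, the set $\{F(\theta):F(\theta')=0\}$ is a two-sided ideal of the matrix algebra. It is therefore either the whole algebra or zero.

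Suppose it is zero. Then $F(\theta')\mapsto F(\theta)$ is a well-defined automorphism of the matrix algebra. By the Skolem–Noether theorem it is conjugation by an invertible matrix $Y$. Thus $T^a=YT'^aY^{-1}$ and $\Omega^{az}=Y\Omega'^{az}Y^{-1}$ for all $a,z$. The matrices $\Omega^{a_+z_1}$ and $\Omega'^{a_+z_1}$ have the same spectrum and strictly increasing diagonals. So they are equal, and $Y$ is diagonal. Also $T^aY\mathbf 1=YT'^a\mathbf 1=Y\mathbf 1$. A positive stochastic matrix fixes only constant vectors, so $Y$ is scalar. This gives $\theta=\theta'$, a contradiction.

*Step 3: choosing $\chi$.* Let $\mathcal C$ be the vector space of functions $f$ for which some $F$ satisfies $F(\theta)=f(\theta)I$ at all models. Its members are polynomials, and it contains the constants. Choose a central polynomial $P$ and matrices with $P(B_1,\dots,B_k)\ne0$. Given distinct $\theta,\theta'\in U$, Step 2 supplies $F_j$ with $F_j(\theta)=B_j$ and $F_j(\theta')=0$. Then $P(F_1,\dots,F_k)$ defines a member of $\mathcal C$ that vanishes at $\theta'$ but not at $\theta$.

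By Lemma 4, some $\chi_1,\dots,\chi_d\in\mathcal C$ have an invertible Jacobian at a point $\theta_0\in U$. Subtract constants so that $\chi(\theta_0)=0$.

*Step 4: choosing $G_i$.* Write the polynomial representing $\chi_i$ as a combination of words, $F_i=\sum_wf_{i,w}w$. Let $\ell\ge1$ bound the lengths of all these words. Define $G_i(y)$ as the sum of $f_{i,w}$ over the prefixes $w$ of $y$, including the empty word. From state $s$, the action-observation sequence begins with $w$ with probability $(w(\theta)\mathbf 1)(s)$. So the mean of $G_i$ is $(F_i(\theta)\mathbf 1)(s)=\chi_i(\theta)$. Rescale $G_i$ and $\chi_i$ so that $|G_i|\le1$. This proves (a), and the inverse function theorem at $\theta_0$ gives (b). ∎

In the rest of the appendix, $n$ denotes a number of coin tosses.

**Lemma 6** *Let $m\ge1$, $n\ge4m$ and $\kappa=\exp(-8m^2/(r^2n))$. There are $y_0<\dots<y_{m-1}$ in $[0,r]$ such that the probability vectors $B_j=\mathrm{Binomial}(n,(1+y_j)/2)$ satisfy*

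$$\Big\|\sum_J\mu_J\,B_{j_1}\otimes\dots\otimes B_{j_d}\Big\|_1\ge\kappa^d\|\mu\|_1$$

*for every real array $\mu$ indexed by $J\in\{0,\dots,m-1\}^d$.*

**Proof** It suffices to treat $d=1$, since that inequality can then be applied to one coordinate at a time.

Choose $\xi\in(0,\pi/2)$ with $\tan\xi=4m/(rn)$, and set $y_j=\tan(j\pi/n)/\tan\xi$. Since $\tan x\le4x/\pi$ on $[0,\pi/4]$, we have $y_j\in[0,r]$. The function $f(k)=\cos((2k-n)\xi)$ satisfies

$$\sum_kB_j(k)f(k)=\operatorname{Re}\,(\cos\xi+iy_j\sin\xi)^n=(-1)^j\frac{\cos^n\xi}{\cos^n(j\pi/n)}.\tag3$$

These numbers alternate in sign. Their moduli are at least $\cos^n\xi\ge\exp(-n\tan^2\xi/2)=\kappa$.

Write $B_\mu=\sum_j\mu_jB_j$. As a function of $k$, the ratio $B_\mu(k)/\binom nk$ is an exponential sum with increasing exponents, whose coefficients have the signs of the $\mu_j$. By Descartes' rule it has at most $m-1$ zeros when $\mu\ne0$. So $\mu\mapsto\|B_\mu\|_1$ is a norm. On its unit ball, the convex function $\|\mu\|_1$ attains its maximum at an extreme point, which we call $\mu$.

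We claim that $B_\mu$ vanishes at $m-1$ points of $\{0,\dots,n\}$. Otherwise, the vectors $\nu$ for which $B_\nu$ vanishes at all zeros of $B_\mu$ form a space of dimension at least two. This space contains some $\nu\ne0$ with $\sum_k\operatorname{sgn}(B_\mu(k))B_\nu(k)=0$. Then $\|B_{\mu\pm t\nu}\|_1=\|B_\mu\|_1$ for small $t$, which contradicts extremality.

Descartes' rule now forces the $\mu_j$ to alternate strictly in sign. By (3),

$$1\ge\|B_\mu\|_1\ge\Big|\sum_kB_\mu(k)f(k)\Big|\ge\kappa\|\mu\|_1.$$

The maximum of $\|\mu\|_1$ on the unit ball is thus at most $1/\kappa$, as required. ∎

The next lemma turns a test on the coins into a difference of returns. For $f:\{0,\dots,n\}^d\to\{-1,1\}$, let $\mathbb E_\theta f$ be the mean of $f$ when its arguments are independent $\mathrm{Binomial}(n,(1+\chi_i(\theta))/2)$ variables.

**Lemma 7** *Let $n,q\ge1$. For every such $f$ there is a finite mixture $\pi_f$ of infinite-horizon plans such that, for all $\theta\in U$,*

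$$\left|\frac{v_{\pi_f}(s_*,\theta)-v_{\pi_{-f}}(s_*,\theta)}{\gamma^{dn\ell+q}}-Q_q(\theta)\,\mathbb E_\theta f\right|\le4^{1-q}gH,$$

*where $Q_q(\theta)\ge gH$ does not depend on $f$.*

**Proof** The policy $\pi_f$ has three phases.

1. For each $i=1,\dots,d$, run $n$ blocks of $\ell$ uniformly random actions. After each block, toss a private coin with heads probability $(1+G_i)/2$, where $G_i$ is evaluated on that block. Let $k_i$ be the number of heads in these $n$ blocks.
2. Play $a_+$ for $q$ steps.
3. Play $a_+$ forever if $f(k_1,\dots,k_d)=1$, and $a_-$ forever otherwise.

All random choices can be drawn in advance, with one coin for each block and each possible outcome of that block. So $\pi_f$ is a finite mixture of plans, with weights independent of $\theta$.

Condition on the whole past before a block, including the hidden states. By Lemma 5(a), the coin for that block shows heads with probability $(1+\chi_i(\theta))/2$. The coins are therefore independent, and the mean of $f(k)$ is $\mathbb E_\theta f$.

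Let $v_\pm\in\mathbb R^S$ be the returns from playing $a_\pm$ forever, and put $\Delta=(T^{a_+})^q(v_+-v_-)$. If $\bar s$ is the state at the end of phase 1, then

$$v_{\pi_f}(s_*,\theta)-v_{\pi_{-f}}(s_*,\theta)=\gamma^{dn\ell+q}\,\mathbb E[f(k)\Delta(\bar s)].$$

After any transition, the state is $s_*$ with probability at least $1-\rho$. The expected reward of $a_\pm$ is then within $2\rho\|R\|_\infty=g/2$ of $R(s_*,a_\pm)$. Since $q\ge1$, it follows that $\Delta(s)\ge gH$ for every $s$.

Every row of $T^{a_+}$ puts mass at least $1-\rho$ on $s_*$. So this matrix multiplies the oscillation (maximum minus minimum) of a vector by at most $\rho$. The oscillation of $\Delta$ is thus at most $4V_{\max}\rho^q=gH\rho^{q-1}\le4^{1-q}gH$. Take $Q_q(\theta)=\Delta(s_*)$. ∎

**Lemma 8** *Let $\gamma\ge1/2$ and $C_1=10d\ell+4d/r^2$. For each $m\ge1$ there are $m^d$ hyperstates $\sigma_J$ with the following property. Whenever $\|\mu\|_1=1$, the function $h(\pi)=\sum_J\mu_J\alpha_\pi(\sigma_J)$ on infinite-horizon plans satisfies*

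$$\sup h-\inf h\ge\frac{gH}{2e^3}\exp\big(-C_1m/\sqrt H\big).$$

**Proof** Set $n=\lceil4m\sqrt H\rceil$, and take $\kappa$ and the $y_j$ from Lemma 6. Put $q=2+\lceil d\ln(1/\kappa)\rceil$, so that $4^{1-q}\le\kappa^d/4$. Let

$$\Gamma=\gamma^{dn\ell+q}\kappa^dgH.$$

By Lemma 5(b), choose $\vartheta_J\in U_0$ with $\chi(\vartheta_J)=(y_{j_1},\dots,y_{j_d})$. By Lemma 1, choose $\sigma_J$ with $|\alpha_\pi(\sigma_J)-v_\pi(s_*,\vartheta_J)|\le\Gamma/8$ for all plans.

Given $\mu$, let $f$ be the sign of $\sum_J\mu_JQ_q(\vartheta_J)B_{j_1}\otimes\dots\otimes B_{j_d}$, with either sign at zeros. Lemma 6 and the bound $Q_q\ge gH$ give

$$\sum_J\mu_JQ_q(\vartheta_J)\,\mathbb E_{\vartheta_J}f\ge\kappa^dgH.$$

By Lemma 7,

$$\sum_J\mu_J\big(v_{\pi_f}(s_*,\vartheta_J)-v_{\pi_{-f}}(s_*,\vartheta_J)\big)\ge\tfrac34\Gamma.$$

Replacing the models by the hyperstates $\sigma_J$ costs at most $\Gamma/4$. Since $\pi_f$ and $\pi_{-f}$ are mixtures of plans, $\sup h-\inf h\ge\Gamma/2$.

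It remains to bound $\Gamma$. We have $n\le5m\sqrt H$ and $\ln(1/\kappa)\le2m/(r^2\sqrt H)$. For $\gamma\ge1/2$ we also have $\gamma\ge e^{-2/H}\ge e^{-1}$. Therefore

$$\gamma^{dn\ell}\ge e^{-10d\ell m/\sqrt H},\qquad\gamma^q\kappa^d\ge e^{-3}\kappa^{2d}\ge e^{-3}e^{-4dm/(r^2\sqrt H)}.$$

Multiplying these bounds completes the proof. ∎

**Proof of Theorem 3** Take $C=2C_1$ and $c=g/(4e^3|S|!\,\|R\|_\infty)$. Let $m=\lfloor M^{1/d}\rfloor+1$, so that $m^d>M$ and $m\le2M^{1/d}$. For the hyperstates of Lemma 8, the vectors $\Pi(\sigma_J)\in\mathbb R^M$ are linearly dependent. Choose $\mu$ with

$$\sum_J\mu_J\Pi(\sigma_J)=0,\qquad\|\mu\|_1=1.$$

Summing coordinates shows that $\sum_J\mu_J=0$. By Lemma 8,

$$\sup h-\inf h\ge2|S|!\,\eta.\tag4$$

(a) If the approximation is $\epsilon$-accurate, the relation among the $\Pi(\sigma_J)$ gives $|h(\pi)|\le\epsilon$ for every plan. Then (4) implies $\epsilon\ge\eta$.

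(b) For a permutation $\lambda$ of $S$, let $\lambda\sigma$ be the hyperstate obtained by relabelling both the physical state and the state indices of the counts. Relabelling preserves the law of actions and observations, and replaces each hidden state $s_t$ by $\lambda(s_t)$. Thus

$$\alpha_\pi(\lambda\sigma)=\mathbb E_{\sigma,\pi}\sum_t\gamma^tR(\lambda(s_t),a_t).$$

Since $R$ is balanced, the average of this expression over $\lambda$ is $\bar RH$, where $\bar R=|S|^{-1}\sum_sR(s,a)$. Define

$$b_\pm=\frac1{|S|!}\Big(\sum_{\lambda,J}|\mu_J|\,\delta_{\lambda\sigma_J}\pm\sum_J\mu_J\,\delta_{\sigma_J}\Big).$$

These measures are nonnegative, because the identity is one of the permutations. They have mass one, because $\sum_J\mu_J=0$. They also satisfy $\Pi b_+=\Pi b_-$ and

$$V_\pi(b_\pm)=\bar RH\pm h(\pi)/|S|!.$$

For any plan, the losses at $b_+$ and $b_-$ therefore add up to $(\sup h-\inf h)/|S|!$. By (4), one of them is at least $\eta$. ∎

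**Proof of Theorem 4** Take $c_0=(c/2)^2$, which ensures $L\ge1$. The upper bounds follow from Theorem 1.

An $\epsilon$-accurate approximation satisfies $2\epsilon\ge\eta$ by Theorem 3(a). For balanced $R$, an approximation satisfying (1) does too: apply Theorem 3(b) to a plan that is optimal at $\Pi b_+=\Pi b_-$. In either case,

$$M^{1/d}\ge\frac{\sqrt H}{C}\ln\frac{cV_{\max}}{2\epsilon}\ge\frac{\sqrt H\,L}{2C}.\qquad∎$$

**Proof of Theorem 5** We first show that the polynomials $v_\pi(s_*,\cdot)$, for finite-horizon plans $\pi$, separate the points of $U_0$. Suppose they all agree at $\theta$ and $\theta'$. Then the returns of infinite-horizon plans and their mixtures also agree. Lemma 7 with $n=1$ gives, for all $f$ and $q$,

$$|Q_q(\theta)\mathbb E_\theta f-Q_q(\theta')\mathbb E_{\theta'}f|\le2\cdot4^{1-q}gH.$$

Taking $f\equiv1$ bounds $|Q_q(\theta)-Q_q(\theta')|$ by the same quantity. Since $Q_q(\theta)\ge gH$, we obtain $|\mathbb E_\theta f-\mathbb E_{\theta'}f|\le4^{2-q}$ for every $f$. Take $f(k)=2k_i-1$ and let $q\to\infty$. This yields $\chi_i(\theta)=\chi_i(\theta')$ for every $i$, so $\theta=\theta'$.

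By Lemma 4 and the inverse function theorem, there are plans $\pi_1,\dots,\pi_d$ such that the image of $\theta\mapsto(v_{\pi_i}(s_*,\theta))_{i\le d}$ contains a cube of positive volume. By Lemma 1, this cube lies in the closure of the set of vectors $(\alpha_{\pi_i}(\sigma))_{i\le d}$.

A deterministic $\epsilon$-accurate approximation of size $M$ covers that set, and hence its closure, by $M$ closed cubes of side $2\epsilon$. Comparing volumes gives $M\ge c_3\epsilon^{-d}$. ∎
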